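# LAGRANGIAN RELAXATION OF THE TWO-MACHINE FLOW SHOP OVER PERMUTATION SCHEDULES IS NP-HARD WITH TWO MULTIPLIER VALUES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Van de Velde bounds the minimum total completion time in a two-machine flow shop by solving a Lagrangian relaxation over permutation schedules. When all multipliers are equal, this takes a single sort. We prove that the relaxation is strongly NP-hard when the multipliers take two values, for any two fixed distinct rationals in [0,1], however close. If only $k$ of the $n$ multipliers deviate from a common value, it can be solved in $O(n^{k+3})$ time. It is nevertheless W[1]-hard in $k$, and the exponential time hypothesis excludes a running time of $f(k)n^{o(\sqrt k)}$. Finally, the best bound over all multiplier vectors is strongly NP-hard to compute.

**Keywords**

Two-machine flow shop, total completion time, Lagrangian dual, linear ordering, NP-hardness, parameterized complexity.

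## 1. Introduction

In the two-machine flow shop, each of $n$ jobs visits first machine 1 and then machine 2. Job $j$ needs these machines for $a_j$ and $b_j$ time units, where $a_j$ and $b_j$ are positive integers. Operations cannot be interrupted, and operations on the same machine cannot overlap. Minimizing the sum of the completion times, the problem $F2||\sum C_j$, is strongly NP-hard (Garey et al. [9]).

Van de Velde [18] obtained lower bounds by dualizing, with a multiplier $\lambda_j\in[0,1]$, the requirement that job $j$ leave machine 1 before it starts on machine 2. He retained the condition that both machines use the same sequence. What remains is a linear ordering problem, which he solved for equal multipliers. The best common value gives a bound at least as strong as those of Ignall and Schrage [13]. He then changed individual multipliers, but only as far as a sufficient condition guaranteed that the optimal sequence stayed the same.

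Later work improved the bound without solving the general subproblem. Hoogeveen and van de Velde [12] introduced slack variables, and Della Croce et al. [4] gave a new sufficient condition for a sequence to stay optimal. Other strong bounds come from positional linear programs (Hoogeveen et al. [11]) and from network formulations (Akkan and Karabati [1], Detienne et al. [5]).

Is the restriction on the multipliers necessary? The NP-hardness of general linear ordering does not answer this question, because the weight matrices that arise here have rank at most two. Each is the sum of a matrix in product form and a matrix in sum form, and either form alone is handled by sorting (Bergmans [2], Pratt [17]). Liu et al. [15] recently gave a sorting algorithm for all matrices whose skew-symmetric part has rank two. Elorza et al. [8] split linear ordering into an easy and an NP-hard component, but the latter has no bound on its rank. To our knowledge, the complexity of van de Velde's subproblem and that of its unrestricted dual have not been determined.

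We show that both are strongly NP-hard, and that two multiplier values suffice for this. The proofs borrow three general ideas. Cliques are encoded in a grid as by Marx [16]. Lemma 3 is related to the lifting of points to a paraboloid in computational geometry [7]. The dual is bounded through convex combinations of solutions, as in Geoffrion [10].

Section 2 states the relaxation and shows what can be achieved with a few deviating multipliers. Section 3 contains the reduction for the subproblem, and section 4 extends it to the dual. Section 5 lists the questions that remain.

## 2. The relaxation

Given a permutation $\sigma$ of the jobs, let $A_j$ and $B_j$ be the sums of $a_i$ and of $b_i$, respectively, over job $j$ and its predecessors. For $\lambda\in[0,1]^n$, put

$$F(\sigma,\lambda)=\sum_{j=1}^n\big(\lambda_j(A_j+b_j)+(1-\lambda_j)B_j\big).\tag{1}$$

The *subproblem* of [18] and the unrestricted *dual* ask for

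$$L(\lambda)=\min_\sigma F(\sigma,\lambda)\qquad\text{and}\qquad L^*=\max_{\lambda\in[0,1]^n}L(\lambda).$$

Both values are lower bounds on the flow shop optimum. We write $L(c)$ when all multipliers equal $c$.

Collecting terms in (1) by pairs of jobs gives

$$F(\sigma,\lambda)=\sum_j(\lambda_ja_j+b_j)+H(\sigma),\qquad H(\sigma)=\sum_{i\text{ before }j}\big(\lambda_ja_i+(1-\lambda_j)b_i\big).\tag{2}$$

The term of $H$ that belongs to a pair is called its *charge*. The subproblem amounts to minimizing the total charge.

### 2.1. FEW DEVIATING MULTIPLIERS

Once we know which multiplier occupies each position, the jobs no longer interact. This yields an algorithm.

THEOREM 1

If all but $k$ multipliers have a common value, then $L(\lambda)$ can be computed with $O(n^{k+3})$ arithmetic operations.

*Proof*

Enumerate the at most $n^k$ placements of the $k$ deviating jobs. A placement determines, for each $t$, the sum $\Lambda_t$ of the multipliers in positions $t+1,\dots,n$. If job $i$ is put in position $t$, then its charges with later jobs total $a_i\Lambda_t+b_i(n-t-\Lambda_t)$. The remaining positions are therefore filled optimally by solving one linear assignment problem. □

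Deviating multipliers can nearly double the bound. Fix $k$, and take $N$ jobs with $(a_j,b_j)=(Nk(k+1),1)$ and $k$ jobs with $(a_j,b_j)=(1,N^2(N+1))$. Put $S=N^2(N+1)k(k+1)/2$. With multiplier 1 on the first group and 0 on the second, each group contributes at least $S$ to (1), so $L(\lambda)\ge2S$. On the other hand, sequencing the first group before the second shows that

$$\max_cL(c)\le S+\frac{2S}{k+1}+O(N^2).$$

As $N\to\infty$, the ratio of the two bounds is thus at least $2(k+1)/(k+3)-o(1)$.

No ratio above 2 is possible. Job $j$ can be completed by time $A_j+B_j$, so the flow shop optimum is at most $2L(\frac12)$.

### 2.2. TWO MULTIPLIER VALUES

It is convenient to work with $\lambda\in\{0,1\}^n$ and to call $\lambda_j$ the *type* of job $j$. In that case,

$$H(\sigma)=\sum_i\big(a_i\cdot\#\{\text{type 1 jobs after }i\}+b_i\cdot\#\{\text{type 0 jobs after }i\}\big).\tag{3}$$

We also allow zero and negative data during the construction. The next lemma removes both conventions afterwards.

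LEMMA 1

Each of the following operations changes $H$ by an easily computed amount that does not depend on $\sigma$.

(a) For arbitrary $\lambda$, add one constant to all $a_j$ and all $b_j$.

(b) For $\lambda\in\{0,1\}^n$, add one constant to $a_j$ for all jobs of type 1, or to $b_j$ for all jobs of type 0.

(c) For $\lambda\in\{0,1\}^n$ and $c\ne c'$, replace the multipliers 1 and 0 by $c$ and $c'$, and replace the data by

$$a_j'=\frac{(1-c')a_j-(1-c)b_j}{c-c'},\qquad b_j'=\frac{cb_j-c'a_j}{c-c'}.$$

*Proof*

Operation (a) adds the constant to the charge of every pair. Operation (b) adds it to the charge of every pair of jobs that both have the given type. Operation (c) preserves all charges, since $ca_j'+(1-c)b_j'=a_j$ and $c'a_j'+(1-c')b_j'=b_j$. □

## 3. The Lagrangian subproblem

We reduce from CLIQUE: given a simple graph on the vertices $0,\dots,\nu-1$ and an integer $q$ with $2\le q\le\nu$, are there $q$ pairwise adjacent vertices? This problem is NP-complete [14] and W[1]-hard in $q$ [6]. Under the exponential time hypothesis, it has no $f(q)\nu^{o(q)}$ algorithm for any computable $f$ [3].

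The idea is to let the positions of the type 0 jobs represent integer variables. One family of type 1 jobs will impose a convex cost on each variable. A second family will subtract the squared differences of selected pairs of variables. We first express CLIQUE in this form.

### 3.1. CLIQUES AND TRIANGLES

Let $M=\nu^2-1$. A *point* is a pair $(r,u)$ of integers between 0 and $2q$, where $r$ is its *row*. A point with two odd coordinates is a *cell*. Each cell $(r,u)$ has two *triangles*,

$$\{(r,u),(r,u+1),(r+1,u)\}\quad\text{and}\quad\{(r,u),(r,u-1),(r-1,u)\}.$$

A pair of points of one triangle is a *side*. There are $2q^2$ triangles and $6q^2$ sides.

Each point $i=(r,u)$ carries a variable $\xi_i\in\{0,\dots,M\}$ and a set $S_i$ of admissible values. In the following table, $v$ and $w$ range over the vertices of the graph.

| Point $(r,u)$ | Admissible values |
|---|---|
| $r$ odd, $u$ even | $\nu v$ |
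| $r$ even, $u$ odd | $w$ |
| cell with $r=u$ | $M-\nu v-w$ with $v=w$ |
| cell with $r\ne u$ | $M-\nu v-w$ with $v$ adjacent to $w$ |
| $r$ and $u$ even | all values |

Define

$$\Phi(\xi)=\sum_{\text{triangles }T}\Big(\sum_{i\in T}\xi_i-M\Big)^2+\#\{i:\xi_i\notin S_i\}.$$

LEMMA 2

The minimum of $\Phi$ is 0 if the graph has a clique of size $q$, and at least 1 otherwise.

*Proof*

The values of $\Phi$ are non-negative integers. Suppose that $\Phi(\xi)=0$. If a cell $(r,u)$ holds $M-\nu v-w$, then its triangles force both points $(r,u\pm1)$ to hold $\nu v$ and both points $(r\pm1,u)$ to hold $w$. Consecutive cells share such a point, so $v=v_r$ depends only on $r$, and $w=w_u$ only on $u$. The cells with $r=u$ give $v_r=w_r$. The other cells then show that $v_1,v_3,\dots,v_{2q-1}$ are pairwise adjacent. Conversely, the same formulas turn a clique into a zero of $\Phi$. □

We now apply the identity

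$$(x+y+z)^2=3(x^2+y^2+z^2)-(x-y)^2-(y-z)^2-(x-z)^2$$

to every triangle. This gives

$$\Phi(\xi)=2q^2M^2+\sum_if_i(\xi_i)-\sum_{\text{sides }\{i,j\}}(\xi_i-\xi_j)^2.\tag{4}$$

Here $f_i(z)=n_i(3z^2-2Mz)+\mathbf 1[z\notin S_i]$, and $n_i$ is the number of triangles containing $i$.

If $n_i=0$, then both coordinates of $i$ are even and $f_i=0$. Otherwise, the second differences of $f_i$ are at least $6n_i-2>0$. Hence each $f_i$ is convex on $\{0,\dots,M\}$.

### 3.2. NUMBERING THE POINTS

We next arrange the points on a line in such a way that a single job can select the two ends of any side. Put

$$\ell=3q+1,\qquad k=(2q+1)\ell.$$

For real $t$, let $g(t)$ be the distance from $t-\frac14$ to the nearest multiple of $2\ell$, and let

$$\rho(t)=2t+g(t)-\tfrac14 .$$

Then $\rho(0)=0$. For integer $t$, the value $\rho(t)$ is a multiple of $\frac12$, and $1\le\rho(t+1)-\rho(t)\le3$.

We identify the point $(r,u)$ with the number

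$$i=\begin{cases}r\ell+u+r/2+1&\text{if $r$ is even},\\ (r+1)\ell-u-(r+1)/2&\text{if $r$ is odd}.\end{cases}$$

In both cases,

$$r\ell<i\le(r+1)\ell\qquad\text{and}\qquad g(i)=u+\tfrac r2+\tfrac34 .$$

Thus distinct points receive distinct numbers in $\{1,\dots,k\}$. Each unused number $i$ gets a dummy variable $\xi_i\in\{0,\dots,M\}$ with $f_i=0$, so that (4) remains valid.

There are two kinds of sides. Either the ends are consecutive numbers in one row, or they lie in consecutive rows and their values of $g$ differ by $\frac12$.

LEMMA 3

For every side $\{i,j\}$ with $i<j$, one can compute numbers $\alpha,\beta,\gamma$ with $|\alpha|=j-i<2\ell$ and $2\beta\in\mathbb Z$ such that

$$\psi(t)=t^2-\beta t-\alpha\rho(t)+\gamma$$

vanishes at $i$ and $j$ and is at least $\frac12$ at every other integer.

*Proof*

First let $i$ and $j=i+1$ lie in one row. On $[i-\frac14,j+\frac14]$, the function $g$ coincides with an affine function $g_0$ of slope $\pm1$. Take

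$$\psi(t)=(t-i)(t-j)-g(t)+g_0(t).$$

This has the required form with $\alpha=1$, and it vanishes at $i$ and $j$. Since $g$ and $g_0$ are 1-Lipschitz, an integer $t$ at distance $\delta\ge1$ from $\{i,j\}$ satisfies

$$\psi(t)\ge\delta(\delta+1)-2(\delta-\tfrac14)\ge\tfrac12 .$$

Now let $i$ lie in row $r-1$ and $j$ in row $r$. Put $\tau=r\ell+\frac14$ and $d=(j-i)/2$. Let $g_1(t)$ be the distance from $t-\tau$ to the nearest multiple of $2\ell$. Then $g_1=g$ for even $r$, and $g_1=\ell-g$ for odd $r$.

We have $g_1(t)\le|t-\tau|$, with equality at $i$ and $j$. The distances $\tau-i$ and $j-\tau$ therefore differ by $\frac12$, so they are $d-\frac14$ and $d+\frac14$ in some order. Take

$$\psi(t)=(t-\tau)^2-2d\,g_1(t)+d^2-\tfrac1{16}.$$

This has the required form with $\alpha=\pm2d$ and $\beta=2\tau-2\alpha$. Moreover,

$$\psi(t)\ge\big(|t-\tau|-d\big)^2-\tfrac1{16},$$

and both sides vanish at $i$ and $j$. For integer $t$, the distances $|t-\tau|$ are pairwise distinct odd multiples of $\frac14$. For $t\ne i,j$, they consequently differ from $d$ by at least $\frac34$, which gives $\psi(t)\ge\frac12$. □

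We write $\alpha_e,\beta_e,\gamma_e,\psi_e$ for the objects that belong to side $e$.

### 3.3. THE JOBS

Define, in this order,

$$K=2M(k+1+2\ell),\qquad R=K\rho(k+1),\qquad Q=36q^2\ell M^2,$$

$$m_e=\lfloor Q/|\alpha_e|\rfloor,\qquad m=2(2M+1)\sum_em_e,$$

$$\varphi_i(z)=Qf_i(z)+(2M+1)\,z\sum_{e\ni i}m_e\alpha_e,\tag{5}$$

$$W=\ell m^2+\max_{1\le i\le k,\ 1\le z\le M}|\varphi_i(z)-\varphi_i(z-1)|.$$

Since $K$ is even, all $K\rho(i)$ and $K\beta_e$ are integers. Since $K>M$, the *windows*

$$I_i=[K\rho(i),K\rho(i)+M]\qquad(i=1,\dots,k)$$

are disjoint subintervals of $[0,R]$, in increasing order. The instance has three families of jobs.

*Markers.* For $i=1,\dots,k$, marker $i$ has type 0 and data $(a,b)=(WK(2i-1),\,0)$.

*Fillers.* For $h=1,\dots,R$, there are $W$ fillers of type 1 with data $(0,y_h)$. If $h=K\rho(i)+z$ with $1\le i\le k$ and $1\le z\le M$, then

$$y_h=WK(2i-1)+\varphi_i(z)-\varphi_i(z-1).$$

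For every other $h$, we put $y_h=2WKi$, where $i\in\{0,\dots,k\}$ is determined by $K\rho(i)<h\le K\rho(i+1)$. By the convexity of the $\varphi_i$ and the choice of $W$, the sequence $(y_h)$ is non-decreasing.

*Probes.* For each side $e$ and each integer $\eta$ with $|\eta|\le M$, there are $2m_e$ probes of type 1 with

$$a=\alpha_e,\qquad b=\begin{cases}W(K\beta_e+\eta)&\text{if }\alpha_e<0,\\ W(K\beta_e+\eta-2K)&\text{if }\alpha_e>0.\end{cases}$$

There are $m$ probes in total. All data are integers. Their absolute values and the number of jobs are bounded by a polynomial in $\nu$.

### 3.4. THE OPTIMAL SEQUENCES

LEMMA 4

One can compute in polynomial time a number $H^*$ such that $\min_\sigma H(\sigma)\le H^*$ if and only if the graph has a clique of size $q$.

*Proof*

In this proof, a *constant* is a quantity that depends only on the instance and is computable in polynomial time.

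*Step 1: describing a sequence by $k$ numbers.* Permuting the markers among their positions leaves the pattern of types unchanged. Since markers have $b=0$, formula (3) and the rearrangement inequality allow us to assume that they appear in the order $1,\dots,k$. Since fillers have $a=0$, we may likewise assume that they appear in order of non-decreasing $h$. Call such a sequence *sorted*.

In a sorted sequence, let $Wx_i$ be the number of fillers before marker $i$. The $x_i$ need not be integers. Put $x_0=0$ and $x_{k+1}=R$. We go through the charges.

A pair of markers or a pair of fillers has charge 0. The pairs of probes have a total charge of absolute value at most $2\ell\binom m2\le W$.

Let $Y$ be the continuous function with $Y(0)=0$ and slope $y_h$ on $[h-1,h]$. The charges between marker $i$ and the fillers total

$$WY(x_i)+W(R-x_i)\cdot WK(2i-1).$$

Up to a constant, this is $WG_i(x_i)$, where $G_i(z)=Y(z)-WK(2i-1)z$.

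Next consider a probe $p$ with parameters $e,\eta$ and data $(\alpha_e,b)$. Suppose that exactly $\mu$ markers and $Wz$ fillers precede it, so that $x_\mu\le z\le x_{\mu+1}$. Its charges with markers and fillers total

$$WK\mu^2+(k-\mu)b+\alpha_eW(R-z).$$

If $\alpha_e<0$, the best choice of $z$ is $x_\mu$, and we put $t=\mu$. If $\alpha_e>0$, the best choice is $x_{\mu+1}$, and we put $t=\mu+1$. Substituting the value of $b$, we find in both cases that the least possible total is, up to a constant, $WU_p(x)$, where

$$U_p(x)=\min_t\big(Kt^2-(K\beta_e+\eta)t-\alpha_ex_t\big).\tag{6}$$

Here $t$ ranges over $0,\dots,k$ in the first case and over $1,\dots,k+1$ in the second. All probes can be given their best places among the markers and fillers simultaneously.

For $x\in[0,R]^k$, put

$$Z(x)=\sum_iG_i(x_i)+\sum_pU_p(x).$$

We have shown that there is a constant $H_0$ such that every sorted sequence satisfies

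$$H(\sigma)\ge H_0+W(Z(x)-1),\tag{7}$$

while every non-decreasing integer vector $x\in[0,R]^k$ comes from a sequence with

$$H(\sigma)\le H_0+W(Z(x)+1).\tag{8}$$

*Step 2: locating the minimum of $Z$.* The slope of $G_i$ is at most $-WK$ to the left of $I_i$, and at least $WK$ to the right of it. The sum $\sum_pU_p$ is Lipschitz in each $x_i$ with constant $2\ell m\le WK$. Moving $x_i$ to the nearest point of $I_i$ therefore does not increase $Z$.

Each $U_p$ is concave, being a minimum of affine functions, and each $G_i$ is affine between consecutive integers. Hence $Z$ is concave on each unit cube of the integer grid. It follows that $Z$ attains its minimum over $[0,R]^k$ at a vector of the form

$$x_i=K\rho(i)+\xi_i,\qquad\xi_i\in\{0,\dots,M\}.\tag{9}$$

Every vector of this form is increasing, so (8) applies to it.

*Step 3: evaluating $Z$.* Let $x$ be as in (9), and put $\xi_0=\xi_{k+1}=0$. By the definition of the $y_h$, the value $G_i(x_i)$ equals $\varphi_i(\xi_i)$ plus a constant. For a probe of the side $e=\{i,j\}$, formula (6) becomes

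$$U_p(x)=\min_t\big(K\psi_e(t)-\eta t-\alpha_e\xi_t\big)-K\gamma_e .$$

As $t$ varies, the values $\eta t+\alpha_e\xi_t$ differ by at most $M(k+1)+2\ell M=K/2$. By lemma 3, the minimum is thus attained at $t=i$ or $t=j$. Using $|j-i|=|\alpha_e|$, we obtain

$$U_p(x)=\text{constant}-\frac{\alpha_e}{2}(\xi_i+\xi_j)-\frac{|\alpha_e|}{2}\,\big|\eta\pm(\xi_i-\xi_j)\big|,$$

where the sign depends only on $e$.

For every integer $\delta$ with $|\delta|\le M$, we have $\sum_{\eta=-M}^M|\eta+\delta|=\delta^2+M(M+1)$. Up to a constant, the probes of $e$ therefore contribute

$$-(2M+1)m_e\alpha_e(\xi_i+\xi_j)-m_e|\alpha_e|(\xi_i-\xi_j)^2$$

to $Z$. The linear terms cancel those introduced in (5). Comparing the remainder with (4), we find a constant $Z_0$ such that

$$Z(x)=Z_0+Q\,\Phi(\xi)+\sum_{e=\{i,j\}}\big(Q-m_e|\alpha_e|\big)(\xi_i-\xi_j)^2 .$$

The last sum lies between 0 and $6q^2\cdot2\ell\cdot M^2=Q/3$.

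If there is a clique of size $q$, then lemma 2 and (8) give

$$\min_\sigma H(\sigma)\le H_0+W(Z_0+Q/3+1).$$

If there is none, then lemma 2, step 2 and (7) give

$$\min_\sigma H(\sigma)\ge H_0+W(Z_0+Q-1).$$

Since $Q>6$, the number $H^*=H_0+W(Z_0+Q/2)$ separates the two cases. □

We can now state the main result on the subproblem.

THEOREM 2

Fix distinct rationals $c,c'\in[0,1]$. Consider instances in which $k$ jobs have multiplier $c'$ and the others have multiplier $c$, where $k$ is part of the input. The problem of deciding whether $L(\lambda)$ is at most a given number

(a) is strongly NP-complete;

(b) is W[1]-hard with respect to $k$;

(c) has no $f(k)n^{o(\sqrt k)}$ algorithm for any computable $f$, unless the exponential time hypothesis fails.

This holds for positive integer processing times bounded by a polynomial in $n$.

*Proof*

A permutation serves as a certificate, so the problem is in NP. Apply lemma 1(c) to the instance of section 3.3. Multiply all data by a positive common denominator that depends only on $c$ and $c'$, and make them positive by lemma 1(a). By (2), the threshold of lemma 4 translates into a threshold for $L(\lambda)$.

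This is a polynomial-time reduction from CLIQUE. It produces at least $\nu$ jobs, with data polynomial in $\nu$. Only the $k=(2q+1)(3q+1)$ markers have multiplier $c'$. The three assertions now follow from the three facts about CLIQUE quoted above. □

The two classical easy cases of linear ordering thus cannot be combined, unless P = NP.

COROLLARY

Maximizing $\sum_{i\text{ before }j}w_{ij}$ over all permutations is strongly NP-hard for non-negative weights of the form $w_{ij}=x_iy_j+z_j$ with $x_i\in\{0,1\}$.

*Proof*

Take $c=1$, $c'=0$ and $w_{ij}=\lambda_i(a_j-b_j)+b_j$. The objective then equals $\sum_{i\ne j}w_{ij}-H(\sigma)$. □

The skew-symmetric parts of these matrices have rank at most four. This is the first possible rank beyond the case solved in [15].

## 4. The Lagrangian dual

Theorem 2 leaves open that the difficult multiplier vectors give poor bounds, in which case a dual algorithm might avoid them. We exclude this by adding jobs that make a difficult vector optimal to within $\frac12$. We use (1) in the form

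$$F(\sigma,\lambda)=\sum_jB_j+\sum_j\lambda_js_j,\qquad s_j=a_j+\sum_{i\text{ before }j}(a_i-b_i).\tag{10}$$

THEOREM 3

Computing $L^*$ is strongly NP-hard, even if an absolute error smaller than $\frac14$ is allowed. The same holds if the maximum is taken only over $\{0,1\}^n$, or only over the vectors in $[0,1]^n$ with at most two distinct entries.

*Proof*

Start from the instance of section 3.3, in which all jobs of type 0 have the same value $b_j$. Use lemma 1(a) to make all data at least 3. Then use lemma 1(b) twice to arrange that

$$a_j\ge3,\ b_j=2\quad\text{for type 0},\qquad a_j\ge b_j\ge3\quad\text{for type 1}.$$

Call these jobs *old*. Let $n$ be their number and $P$ their largest processing time, and put $N=2n^3P^2$.

Add $N$ *short* jobs with data $(1,2)$ and $N$ *long* jobs with data $(3,2)$, all of type 0. Let $\lambda^\circ$ be the vector of types in the enlarged instance. From now on, $L$ and $L^*$ refer to this instance.

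A new job and another job of type 0 have charge 2 in either order. A new job and a job of type 1 have charge at most 3 if the new job comes first, and at least 3 otherwise. Hence $L(\lambda^\circ)$ is attained by the sequence

$$\sigma_1:\quad\text{short jobs, long jobs, old jobs in their optimal order}.$$

The integer $L(\lambda^\circ)$ thus differs from the minimum total charge of the old jobs by a known amount. By lemma 4, it decides CLIQUE. It suffices to prove that

$$L(\lambda^\circ)\le L^*\le L(\lambda^\circ)+\tfrac12 .\tag{11}$$

Only the second inequality needs an argument.

Obtain $\sigma_2$ from $\sigma_1$ by moving the old jobs of type 0 to the place between the short and the long jobs. Only pairs of old jobs change their charge, each by at most $P$. Therefore,

$$F(\sigma_2,\lambda^\circ)\le L(\lambda^\circ)+n^2P.\tag{12}$$

Choose a random sequence $\sigma$ as follows. Take $\sigma_2$ with probability $\varepsilon=1/(2n^2P)$, and $\sigma_1$ otherwise. Then permute the short jobs uniformly among their positions, and do the same with the long jobs. These permutations do not affect $F(\sigma,\lambda^\circ)$.

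We determine the sign of $\mathbb E s_j$ for each job. Note that $a_i-b_i$ equals $-1$ for a short job, equals $1$ for a long job, and lies in $[0,P]$ for an old job.

- An old job of type 1 always follows all new jobs, whose contributions cancel. Hence $s_j>0$.
- An old job of type 0 has $s_j\le nP$ in $\sigma_1$ and $s_j\le nP-N$ in $\sigma_2$. Hence $\mathbb Es_j\le nP-\varepsilon N=0$.
- A short job has $\mathbb Es_j=1-(N-1)/2\le0$.
- A long job has $\mathbb Es_j\le3-N+nP+(N-1)/2\le0$.

So $\mathbb Es_j$ is positive for type 1 and non-positive for type 0. By (10), the vector $\lambda^\circ$ maximizes $\mathbb EF(\sigma,\lambda)$ over $[0,1]^n$. Together with (12), this gives, for every $\lambda$,

$$L(\lambda)\le\mathbb EF(\sigma,\lambda)\le\mathbb EF(\sigma,\lambda^\circ)\le L(\lambda^\circ)+\varepsilon n^2P=L(\lambda^\circ)+\tfrac12 .$$

This proves (11). The two restricted maxima lie between $L(\lambda^\circ)$ and $L^*$, so (11) applies to them as well. The number of jobs and all data remain polynomial in $\nu$. □

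Since $L^*$ is polynomially bounded on these instances, it has no fully polynomial approximation scheme unless P = NP.

## 5. Conclusions

Measured by the number of distinct multiplier values, van de Velde's tractable class cannot be enlarged unless P = NP: one value leads to sorting, and two lead to a strongly NP-hard problem. Optimizing over the multipliers does not remove the difficulty.

Three questions remain. First, for $k$ deviating multipliers, there is a gap between the exponent $k+3$ of theorem 1 and the order $\sqrt k$ in theorem 2. Second, the value $c$ in theorem 2 is prescribed in advance, and we have not studied small perturbations of the best common value for a given instance. Third, theorem 3 concerns the value $L^*$ itself. It does not exclude that a different lower bound, computable in polynomial time, is always at least as large.
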